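# Unbiased Multilevel Monte Carlo methods for piecewise smooth functions: smoothness meets cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang (2022) turn unbiased estimators of a mean $\mu$ into an unbiased estimator of $g(\mu)$ with finite variance and finite expected cost. They require $g$ to be smooth near $\mu$, and their cost is heavy-tailed. We determine how light the tail of the cost can be, for an arbitrary function on an arbitrary domain, when the inputs are known only to have two moments. The answer depends on piecewise smoothness, with countably many closed pieces. The supremum of the attainable moment orders of the cost equals the piecewise Hölder exponent of $g$, whenever either exceeds one. A tail $\exp(-cn^\beta)$ with $\beta<1$ is attainable if and only if $g$ is piecewise Gevrey of order $(1+\beta)/(2\beta)$. On a domain with interior, an exponential tail is attainable if and only if $g$ is entire. In particular, every function computed by a terminating program with analytic operations and comparisons can be debiased with finite variance and polylogarithmic parallel sampling time, even at its kinks, jumps and boundary points.

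## 1 Introduction

Coupled Markov chains produce unbiased estimators $H$ of $\mu=\mathbb E_\pi[f]$ even when $\pi$ cannot be sampled exactly (Jacob et al., 2020). The target is often a nonlinear function $g(\mu)$. Theorem 1 of Wang and Wang (2022), WW henceforth, uses randomized Multilevel Monte Carlo (MLMC) to convert independent copies of $H$ into an unbiased estimator of $g(\mu)$ with finite variance and finite expected cost.

That theorem assumes that $Dg$ is $\alpha$-Hölder near $\mu$ and that $H$ has more than $2+\alpha$ moments. It also assumes that all sample means lie in the domain of $g$, that the expected plug-in estimates converge, and that the level differences obey a further moment bound. Three examples show what it leaves open.

**Example 1 (Restricted domains).** The output $H$ can be negative even if $f$ is positive. This excludes $g(x)=\sqrt x$, as WW point out.

**Example 2 (Kinks and jumps).** The best of several expected utilities has a kink at a tie. The mode and the quantiles of a statistic with finitely many values are discontinuous functions of its probability vector. For $g(x)=|x|$ and $H\sim\mathsf N(0,1)$, the $n$-th level difference of WW has second moment proportional to $2^{-n}$. Their estimator then has infinite variance or infinite expected cost.

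**Example 3 (Completion time).** Accuracy $\varepsilon$ requires of order $\varepsilon^{-2}$ replicates, and a parallel run ends when the slowest one does. Unless $g$ is affine near $\mu$, the parameters allowed by WW give a cost tail of order $n^{-q}$ with $q<2$. The slowest replicate then takes time of order $\varepsilon^{-2/q}\gg\varepsilon^{-1}$. Wang et al. (2024) discuss how such tails can cancel the benefit of unbiasedness.

The closest earlier results fall into two cases.

- **(Case 1: Finite smoothness, heavy-tailed cost).** Blanchet and Glynn (2015), Blanchet et al. (2019) and WW build on the randomization of McLeish (2011) and Rhee and Glynn (2015). They assume a Hölder gradient near $\mu$ and control the expected cost. Nguyen (2027) gives exact criteria for uniformly bounded variance and expected cost for two families of convex functions of a coin's bias.
- **(Case 2: Light-tailed cost, special functions or inputs).** Random power series have geometric cost for entire functions (Cesa-Bianchi et al., 2010). Chopin et al. (2024) treat $\log x$ and $1/x$, but finite variance requires tuning to the unknown mean and variance. For coin inputs and coin outputs, exponential tails correspond to analyticity (Nacu and Peres, 2005), and polynomial tails to Hölder smoothness (Holtz et al., 2011).

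In this article we classify all functions. Suppose one estimator must be unbiased and have finite variance for every square-integrable input with mean in the domain. Its number of samples $T$ obeys the following rules.

| Requirement on the cost | Condition on $g$ |
|---|---|
| $\mathbb E[T^q]<\infty$, with $q>1$ | Piecewise $C^q$ is necessary, and piecewise $C^s$ for some $s>q$ is sufficient |
| $\mathbb E[e^{cT^\beta}]<\infty$, with $0<\beta<1$ | Piecewise Gevrey of order $\frac{1+\beta}{2\beta}$ is necessary and sufficient |
| $\mathbb E[e^{cT}]<\infty$, on a domain with interior | Being entire is necessary and sufficient |

Here $c>0$ may depend on the input law. In the first row, $s>q$ cannot in general be replaced by $s=q$. We also bound the variance explicitly and show that its growth near singularities is almost optimal.

Several ingredients have precedents. Taylor expansion around an independent pilot is standard in functional estimation; see Chang and Kuchibhotla (2026). Our pilot is a median of means (Lugosi and Mendelson, 2019). Selecting the simplest candidate compatible with the data goes back to Hodges' estimator, Cover (1973), and Dembo and Peres (1994). Our pointwise smoothness inequality is in the style of Hajłasz (1996), and our converse is a higher-order relative of the sequential information inequality of Wolfowitz (1947).

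Akahira et al. (1992) showed that a discontinuous function of a coin's bias can have an unbiased estimator, correcting Bhandari and Bose (1990). Local impossibility results for nondifferentiable targets (Hirano and Porter, 2012) do not conflict with ours, because our variance is finite at each point but need not be locally bounded.

Section 2 presents the main idea. Section 3 constructs the estimator and states the theorems. Section 4 gives two examples, and Section 5 lists open questions. The technical proofs are in the Appendix.

### 1.1 Notations

Let $\mathcal D\subset\mathbb R^m$ be any nonempty set and $g:\mathcal D\to\mathbb R$ any function. A subroutine $\mathcal S$ returns i.i.d. vectors $H_1,H_2,\dots$. Their law is *admissible* if $\mathbb E\|H\|^2<\infty$ and $\mu:=\mathbb E[H]\in\mathcal D$. We put $\sigma^2:=1+\mathbb E\|H-\mu\|^2$. A *block mean of length $n$* is the average of $n$ fresh outputs.

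A *procedure* is a pair $(W,T)$. The cost $T\ge1$ is a stopping time for the outputs and an independent random seed. The estimate $W$ is a measurable function of the seed and $H_1,\dots,H_T$. The procedure is *valid* if, under every admissible law,
$$T<\infty\ \text{a.s.},\qquad \mathbb E[W^2]<\infty,\qquad \mathbb E[W]=g(\mu).$$
We write $\mathbb E_x$ when the inputs are $\mathsf N(x,I_m)$. The law $\mathsf{Geo}(p)$ has masses $p_k=p(1-p)^{k-1}$, $k\ge1$.

The derivative $D^jG(x)$ is a $j$-linear form, with the operator norm. For $s\ge1$ we always write $d=\lceil s\rceil-1$. A function $G$ on $\mathbb R^m$ is $C^s$ if its derivatives of orders $0,\dots,d$ are bounded and $D^dG$ is $(s-d)$-Hölder. For integer $s$, this means that $D^{s-1}G$ is Lipschitz. A smooth $G$ is *Gevrey of order $\kappa>1$* if $\sup\|D^jG\|\le C^{j+1}(j!)^\kappa$ for some $C$ and all $j$.

We call $g$ **piecewise** $C^s$ if there are closed sets $F_1,F_2,\dots$ covering $\mathcal D$, and $C^s$ functions $G_i$, with $g=G_i$ on $\mathcal D\cap F_i$. Piecewise Gevrey is defined in the same way. For example, $\mathbf 1\{x>0\}$ has the pieces $(-\infty,0]$ and $[1/i,\infty)$, $i\ge1$.

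For a polynomial or entire function $P$, define
$$|P|_{x,r}:=\sum_{j\ge0}\|D^jP(x)\|\frac{r^j}{j!}.$$
This is subadditive and, by Leibniz's rule, submultiplicative. Taylor expansion and the binomial theorem give $|P|_{y,r}\le|P|_{x,r+\|x-y\|}$. If $\deg P\le d$, then $|P|_{x,\lambda r}\le\max(1,\lambda)^d|P|_{x,r}$.

## 2 A Simple Inequality: Polynomials meet MLMC

Polynomials are easy to debias. Let $\deg P\le d$, let $\bar H_1,\dots,\bar H_d$ be block means of length $n$, and set
$$\widehat P:=\sum_{j=0}^d\frac1{j!}\binom dj^{-1}\sum_{i_1<\dots<i_j}D^jP(a)[\bar H_{i_1}-a,\dots,\bar H_{i_j}-a].$$
As a function of the block means, this is symmetric, affine in each argument, and equal to $P$ on the diagonal. By polarization these properties determine it, so it does not depend on $a$. Taking $a=\mu$ and using independence gives
$$\mathbb E[\widehat P]=P(\mu),\qquad \|\widehat P\|_{L^2}\le|P|_{\mu,\sigma/\sqrt n}.\tag{1}$$
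Only two moments of $H$ are needed, whatever the degree.

It remains to find random polynomials that settle down quickly near $\mu$. We attach a polynomial to each point of $\mathcal D$, together with a number that measures how badly it can disagree with the others.

**Definition.** A function $J:\mathcal D\to[1,\infty)$ is an *$s$-gauge* for $g$ if there are polynomials $(P_x)_{x\in\mathcal D}$ of degree at most $d$ with $P_x(x)=g(x)$, $|P_x|_{x,1}\le J(x)$, and
$$|P_x-P_y|_{y,r}\le\big(J(x)+J(y)\big)r^s\qquad\text{for all }x,y\in\mathcal D,\ r\ge\|x-y\|.\tag{2}$$
A function $A:\mathcal D\to[1,\infty)$ is a *Gevrey gauge of order $\kappa$* if each $x\in\mathcal D$ carries a formal power series centered at $x$ with the following property. For every integer $s\ge1$, the truncations $P_x^s$ to degree $s-1$ make $(As^{\kappa-1})^s$ an $s$-gauge.

**Proposition 1.** *The function $g$ has an $s$-gauge if and only if it is piecewise $C^s$. It has a Gevrey gauge of order $\kappa$ if and only if it is piecewise Gevrey of order $\kappa$, and this gauge can then be chosen lower semicontinuous.*

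A gauge is unbounded near a jump, so the polynomial attached to a pilot estimate of $\mu$ may be very poor. We will instead choose a point near the pilot where $J$ is small. Since $\mu$ itself is a candidate, both terms on the right of (2) are then controlled by $J(\mu)$.

## 3 Unbiased estimators for piecewise smooth functions of expectation

### 3.1 Constructing the unbiased estimator

#### 3.1.1 The anchor

Fix an $s$-gauge $J$, a number $M\ge1$ and a block length $n$. Draw $b=\lceil4(M+1)s\rceil$ block means, and let $\hat\mu$ be their coordinatewise median. The *anchor* is a point $Y\in\mathcal D$ such that
$$\Phi(Y)\le2\inf_{\mathcal D}\Phi,\qquad\text{where }\ \Phi(y):=J(y)\big(1+\sqrt n\,\|y-\hat\mu\|\big)^{Ms}.\tag{3}$$
To make the choice measurable, fix a sequence $(y_i)$ with $(y_i,J(y_i))$ dense in the graph of $J$, and take the first $y_i$ satisfying (3).

#### 3.1.2 The estimator with fixed degree

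Put $n_k=2^k$ for $k\ge0$. A *level-$k$ polynomial* is $\Pi_k=P_Y$, where $Y$ is an anchor with block length $n_k$.

> **Algorithm 1 (Anchored MLMC estimator).**
>
> **Input:** the subroutine $\mathcal S$, a gauge with its polynomials, and the parameters $M$ and $p$.
>
> 1. Draw $N\sim\mathsf{Geo}(p)$.
> 2. Independently generate polynomials $\Pi_N$, $\Pi_{N-1}$ and $\Pi_0'$ of levels $N$, $N-1$ and $0$.
> 3. Let $\Delta_N=\widehat P$ for $P=\Pi_N-\Pi_{N-1}$, using fresh blocks of length $\max(n_N,n_{N-1})$.
> 4. Let $\Delta_0=\widehat P$ for $P=\Pi_0'$, using fresh blocks of length $n_0$.
>
> **Return:** $W=\Delta_0+\Delta_N/p_N$.

#### 3.1.3 The estimator with growing degree

For lighter tails we let the degree grow with the level. Let $A$ be a lower semicontinuous Gevrey gauge of order $\kappa$. Take $M=1$ and $p=1/2$, and put
$$s_k=k+1,\qquad u_k=\lceil s_k^{\kappa-1}\rceil.$$
A level-$k$ polynomial is now generated in two stages.

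1. *Screening.* Draw $4s_ku_k$ blocks of length $u_k$. Let $\tilde\mu$ and $\tilde v$ be the coordinatewise medians of the block averages of $H$ and of $\|H\|^2$. With $\inf\emptyset=\infty$, put
$$\tilde A=\inf\{A(x):x\in\mathcal D,\ \|x-\tilde\mu\|<u_k^{-1/4}\},\qquad a_k=\Big\lceil\min\big\{2^{12}\tilde A^2(\tilde v+2),\sqrt{u_k}\big\}\Big\rceil.$$
2. *Anchoring.* Put $n_k=(a_ku_k)^2$. Draw an anchor $Y$ for the $s_k$-gauge with block length $n_k$, and set $\Pi_k=P_Y^{s_k}$.

Algorithm 1 is otherwise unchanged, with $d=k$ at level $k$.

### 3.2 Nested expectations

Suppose that, given a random variable $X$, the subroutine has an admissible law with mean $\mu(X)$ and scale $\sigma(X)$. To estimate $\mathbb E[g(\mu(X))]$, draw $X$ and run the fixed-degree algorithm conditionally on it.

**Proposition 2.** *Let $J$ be a Borel $s$-gauge with $s>1$, and let $p\in(1/2,1-2^{-s})$. If*
$$\mathbb E\big[\sigma(X)^{2(M+1)s}J(\mu(X))^{2+2/M}\big]<\infty,$$
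*then the nested estimator is unbiased and has finite variance and finite expected cost.*

### 3.3 The domain problem

Algorithm 1 evaluates only polynomials at the block means, so the inputs may leave $\mathcal D$. The mean may also lie on the boundary of $\mathcal D$. The next result supplies a large class of piecewise smooth functions.

**Proposition 3.** *Suppose $g$ is computed by a finite program that halts on every $x\in\mathcal D$. Suppose each instruction either applies a real-analytic function with open domain to earlier values, or branches on whether a value is negative, zero or positive. Then $g$ is piecewise Gevrey of every order $\kappa>1$, and hence piecewise $C^s$ for every $s$.*

This covers ratios, logarithms, $\sqrt x$ on $[0,\infty)$, maxima, thresholds and matrix rank. It also covers the modes and quantiles in Example 2, with ties broken by index.

### 3.4 Theoretical results

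The fixed-degree estimator needs two assumptions.

**Assumption 3.1 (Moment).** The input law is admissible.

**Assumption 3.2 (Piecewise smoothness).** The function $g$ is piecewise $C^s$ for some $s>1$, and $J$ is an $s$-gauge for it.

Both follow from the hypotheses of WW. Take $\alpha\le1$, and restrict $g$ to the open set of points near which $Dg$ is $\alpha$-Hölder. This set depends only on $g$ and $\alpha$, and it contains $\mu$. It is a countable union of closed balls, on each of which a cutoff extends $g$ to a $C^{1+\alpha}$ function. Thus $s=1+\alpha$ is allowed. If $\alpha>1$, then $g$ is locally affine on that set and every $s$ is allowed. In both cases the range of $p$ below contains theirs.

**Theorem 1.** *Let $s>1$.*

1. *Under Assumptions 3.1 and 3.2, for $M\ge1$ and $p\in(1/2,1-2^{-s})$, the fixed-degree estimator satisfies $\mathbb E[W]=g(\mu)$ and*
$$\mathbb E[W^2]\le\frac{16\,(16\sigma)^{2(M+1)s}\,J(\mu)^{2+2/M}}{p\,\big(1-((1-p)2^s)^{-1}\big)}.\tag{4}$$
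*Moreover, $\mathbb E[T^q]<\infty$ whenever $p>1-2^{-q}$. Every order $q<s$ is therefore attainable.*
2. *Conversely, if some valid procedure has $\mathbb E_x[T^s]<\infty$ for all $x\in\mathcal D$, then $g$ is piecewise $C^s$.*
3. *If $s$ is not an integer, there is a $C^s$ function on $\mathbb R$ for which no valid procedure has $\mathbb E_x[T^s]<\infty$ for all $x$.*

Beyond polynomial tails there is no loss at the endpoint. Say that a procedure has a *$\beta$-light cost* if, for every admissible law, $\mathbb E[e^{cT^\beta}]<\infty$ for some $c>0$.

**Theorem 2.**

1. *Let $0<\beta<1$ and $\kappa=(1+\beta)/(2\beta)$. A valid procedure with a $\beta$-light cost exists if and only if $g$ is piecewise Gevrey of order $\kappa$. The estimator of Section 3.1.3 is then such a procedure.*
2. *Suppose $\mathcal D$ has an interior point. A valid procedure with a $1$-light cost exists if and only if $g$ is the restriction of an entire function on $\mathbb C^m$.*

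The proofs rest on two lemmas, one for each direction.

**Lemma 1.** *Let $s\ge1$, and suppose $J\ge1$ and $(P_x)$ satisfy (2). Under every admissible law, the anchor (3) satisfies*
$$\big\|\,|P_Y-P_\mu|_{\mu,\sigma/\sqrt n}\,\big\|_{L^2}\le(16\sigma)^{(M+1)s}J(\mu)^{1+1/M}\,n^{-s/2}.$$

**Lemma 2.** *Let $s\ge1$, and let a valid procedure have $\mathbb E_x[T^s]<\infty$ on $\mathcal D$. For a constant $C$ depending only on $m$,*
$$J^*(x):=1+C^s\Big(\mathbb E_x[W^2]\;\mathbb E_x\big[1+(T/s)^s\big]\Big)^{1/2}\tag{5}$$
*is an $s$-gauge. The coefficients $D^jP_x(x)$, $j\le d$, of its polynomials do not depend on $s$. If $s$ is not an integer, then (2) also holds with $J(x)+J(y)$ replaced by $\omega_x(r)+\omega_y(r)$, where $\omega_x(r)\to0$ as $r\to0$ for each $x$.*

**Proof of Theorem 1.**

*Proof of Statement 1.* Write $K=(16\sigma)^{(M+1)s}J(\mu)^{1+1/M}$. Condition on the polynomials, apply (1), and compare each polynomial with $P_\mu$. Lemma 1 gives
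$$\|\Delta_k\|_{L^2}\le2K\,2^{-s(k-1)/2}\quad(k\ge1),\qquad \|\Delta_0\|_{L^2}\le K+\sigma^dJ(\mu)\le2K.$$
Therefore
$$\mathbb E[W^2]\le2\mathbb E[\Delta_0^2]+2\sum_{k\ge1}\frac{\mathbb E[\Delta_k^2]}{p_k}\le8K^2+\frac{8K^2}{p}\sum_{k\ge0}\big((1-p)2^s\big)^{-k},$$
which implies (4).

The series $\sum_k\mathbb E|\Delta_k|$ converges. By (1), $\mathbb E[\Delta_k]=\mathbb E[\Pi_k(\mu)]-\mathbb E[\Pi_{k-1}(\mu)]$ for $k\ge1$. Hence $\mathbb E[W]=\lim_k\mathbb E[\Pi_k(\mu)]$, and Lemma 1 identifies the limit as $P_\mu(\mu)=g(\mu)$.

Finally, $T\le2(b+d)2^N$, and $\mathbb E[2^{qN}]<\infty$ when $2^q(1-p)<1$.

*Proof of Statement 2.* Combine Lemma 2 with Proposition 1.

*Proof of Statement 3.* Let $\theta=s-d\in(0,1)$ and $g(x)=\sum_{k\ge1}(k!)^{-s}\cos(k!\,x)$. This function is $C^s$, because $\sum_k(k!)^{-\theta}\min(2,k!\,h)=O(h^\theta)$.

Let $x,y$ be consecutive extrema of the $k$-th term of $g^{(d)}$, so that $|x-y|=\pi/k!$. That term changes by $2(k!)^{-\theta}$ between them. All other terms together change by at most
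$$\frac{\pi}{k!}\sum_{j<k}(j!)^{1-\theta}+2\sum_{j>k}(j!)^{-\theta}=o\big((k!)^{-\theta}\big).$$
Since $2\pi^{-\theta}>1/2$, every open interval contains points $x,y$ with
$$|g^{(d)}(x)-g^{(d)}(y)|>\tfrac12|x-y|^\theta.\tag{6}$$

Suppose a procedure as in the statement exists. By Lemma 2, the sets
$$K_i=\{x:\omega_x(r)\le1/(4\,d!)\ \text{for all }0<r\le1/i\}$$
cover $\mathbb R$. By Baire's theorem, some $K_i$ is dense in an open interval $I$ of length less than $1/i$. For $x,y\in K_i\cap I$,
$$|P_x-P_y|_{y,|x-y|}\le\frac{|x-y|^s}{2\,d!}.$$
The term of order zero gives $P_x(y)-g(y)=O(|x-y|^s)$ along a sequence $y\to x$. So $P_x$ is the Taylor polynomial of $g$ at $x$. The term of order $d$ then gives $|g^{(d)}(x)-g^{(d)}(y)|\le\frac12|x-y|^\theta$. This extends to $I$ by continuity and contradicts (6). ∎

The gauge (5) can be used in Algorithm 1. Thus, given any valid competitor $(W',T')$ as in Lemma 2, our estimator satisfies
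$$\mathbb E_x[W^2]\le C'\big(1+\mathbb E_x[W'^2]\,\mathbb E_x[T'^s]\big)^{1+1/M}\qquad\text{for all }x\in\mathcal D,$$
where $C'$ does not depend on $x$. Since $M$ is arbitrary, the growth of the variance near singularities is optimal up to arbitrarily small losses in the exponents.

The theorems also bound the completion time. The timing assumption below holds for the estimator of Jacob et al. (2020) when transitions take bounded time and the meeting time has a geometric tail.

**Corollary 1.** *Let the $i$-th call of $\mathcal S$ take time $\tau_i$, where the pairs $(H_i,\tau_i)$ are i.i.d., $H_1$ is admissible, and $\tau_1$ has an exponential moment. Average $\lceil\mathsf{Var}(W)/\varepsilon^2\rceil\vee1$ replicates of Algorithm 1, one per processor. The mean square error is at most $\varepsilon^2$, and the expected total sampling time is $O(\varepsilon^{-2})$. The expected sampling time of the slowest processor is*

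- *$O(\varepsilon^{-2/q})$ in the setting of Statement 1 of Theorem 1, for $1\le q<s$ and $p\in(1-2^{-q},1-2^{-s})$;*
- *$O(\log^{2\kappa-1}(1/\varepsilon))$ for the estimator of Section 3.1.3.*

For the functions of Proposition 3, the second bound is $O(\log^{1+\eta}(1/\varepsilon))$ for any prescribed $\eta>0$.

## 4 Worked examples

### 4.1 A threshold

Let $g(x)=\mathbf 1\{x>0\}$, and let $P_x$ be the constant $g(x)$. Take $J(x)=1$ for $x\le0$ and $J(x)=1+x^{-s}$ for $x>0$. If $x\le0<y$ and $r\ge y-x$, then $1\le y^{-s}r^s$, so $J$ is an $s$-gauge. For bounded $\sigma$, the variance of Algorithm 1 is therefore bounded on $\mu\le0$, including at the jump. It is $O(\mu^{-2s(1+1/M)})$ as $\mu\downarrow0$.

Conversely, every $s$-gauge satisfies $|P_0(x)-1|\le(J(0)+J(x))x^s$ for $x>0$, and $P_0(x)\to0$ as $x\downarrow0$. By Lemma 2, every valid procedure with finite $s$-th cost moments has $\mathbb E_x[W^2]\,\mathbb E_x[T^s]\ge c\,x^{-2s}$ for small $x>0$.

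### 4.2 A nested maximum

Let $g(x)=\max_ix_i$. Let $i(x)$ be the first maximizing index, and put $P_x(z)=z_{i(x)}$. Let $\operatorname{gap}(x)$ be the difference between the two largest *distinct* coordinate values, or $\infty$ if all coordinates are equal.

Suppose $i=i(x)\ne j=i(y)$ and $r\ge\|x-y\|$. Then $(x_i-x_j)+(y_j-y_i)\le\sqrt2\,r$. Both terms are nonnegative, and at least one is positive. So one of the two gaps is at most $\sqrt2\,r$, while $|P_x-P_y|_{y,r}\le2\sqrt2\,r$. It follows that, for $s>1$,
$$J(x)=1+|g(x)|+2^{1+s/2}\operatorname{gap}(x)^{1-s}$$
is an $s$-gauge.

Now consider $\mathbb E[\max_i\mu_i(X)]$, the utility under partial information studied by WW. Suppose $\sigma(X)$ and $\mu(X)$ have all moments, and $\mathbb E[\operatorname{gap}(\mu(X))^{-\eta}]<\infty$ for some $\eta>0$. By Cauchy–Schwarz, Proposition 2 applies with $M=1$ and $s=1+\eta/8$. Exact ties may occur with positive probability.

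## 5 Future works

Theorem 1 identifies the critical moment order of the cost, but does not decide which individual functions attain it. In particular, it does not characterize finite expected cost when no higher moment is required.

Our cost counts calls of $\mathcal S$. Unlike the estimator of WW, Algorithm 1 needs a gauge, its polynomials, and the approximate minimization (3). We have not bounded this arithmetic for general $g$, optimized the large constants, or tested the method numerically. Finally, quantiles of continuous distributions are not functions of finitely many expectations and lie outside our theorems.

## A Proofs

### A.1 Auxiliary lemmas

We use three published results. In the first two, $F\subset\mathbb R^m$ is compact and the bounds hold for all $x,y\in F$.

- **Whitney extension** (Stein, 1970, Chapter VI, Theorem 4). Suppose polynomials $P_x$ of degree at most $d$ satisfy $\|D^jP_x(x)\|\le C$ and $\|D^j(P_x-P_y)(y)\|\le C\|x-y\|^{s-j}$ for $j\le d$. Then they are the Taylor polynomials on $F$ of a $C^s$ function.
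- **Gevrey extension** (Bruna, 1980). Let $\kappa>1$. Suppose the truncations $P^s_x$ of formal series centered at the points $x$ satisfy, for all integers $0\le j<s$,
$$\|D^jP^s_x(x)\|\le C^{j+1}(j!)^\kappa,\qquad\|D^j(P^s_x-P^s_y)(y)\|\le C^s(s!)^\kappa\frac{\|x-y\|^{s-j}}{(s-j)!}.$$
Then these series are the Taylor series on $F$ of a Gevrey function of order $\kappa$.
- **Stopped Brownian motion** (Davis, 1976; Carlen and Krée, 1991). For a real Brownian motion $\mathsf B$, a stopping time $T$ and $\ell\ge2$, we have $\|\mathsf B_T\|_{L^\ell}\le2\sqrt\ell\,\|\sqrt T\|_{L^\ell}$.

We also need standard bounds for the median, which we take to be the $\lceil b/2\rceil$-th order statistic.

**Lemma 3.** *If $\xi_1,\dots,\xi_b$ are i.i.d. and $\mathbb P(|\xi_1-a|>t)\le\eta$, then their median differs from $a$ by more than $t$ with probability at most $(4\eta)^{b/2}$. The coordinatewise median $\hat\mu$ of $b$ block means of length $n$ satisfies*
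$$\big\|\,\|\hat\mu-\mu\|\,\big\|_{L^\ell}\le3\sigma/\sqrt n\qquad\text{for }2\le\ell\le b/2.$$

**Proof.** If the median deviates, so do at least $\lceil b/2\rceil$ of the variables. A union bound over at most $2^b$ subsets gives the first claim.

Let $\sigma_i^2$ be the variance of the $i$-th coordinate of $H$. By Chebyshev's inequality and the first claim, $\mathbb P(|\hat\mu_i-\mu_i|>2t\sigma_i/\sqrt n)\le t^{-b}$. Since $1+\int_1^\infty\ell t^{\ell-1-b}\,dt\le2$, we get $\|\hat\mu_i-\mu_i\|_{L^\ell}\le3\sigma_i/\sqrt n$. Now sum the squared coordinates using Minkowski's inequality in $L^{\ell/2}$. ∎

### A.2 Bounding the anchor error

**Proof of Lemma 1.** Write $J=J(\mu)$ and $Z=\sigma+\sqrt n\|\hat\mu-\mu\|\ge1$. Since $\mu\in\mathcal D$, we have $\Phi(Y)\le2\Phi(\mu)\le2JZ^{Ms}$. Both factors of $\Phi(Y)$ are at least one, so
$$J(Y)\le2JZ^{Ms},\qquad\sqrt n\|Y-\hat\mu\|\le(2J)^{1/(Ms)}Z.$$
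Put $r=\sigma/\sqrt n+\|Y-\mu\|$. Then $\sqrt n\,r\le2(2J)^{1/(Ms)}Z$, and (2) gives
$$|P_Y-P_\mu|_{\mu,\sigma/\sqrt n}\le(J(Y)+J)r^s\le6\cdot2^sJ^{1+1/M}Z^{(M+1)s}n^{-s/2}.$$
Lemma 3 with $\ell=2(M+1)s\le b/2$ gives $\|Z\|_{L^\ell}\le4\sigma$. Finally, $6\cdot2^s\le4^{(M+1)s}$. ∎

### A.3 From a procedure to a gauge

**Proof of Lemma 2.** For $x\in\mathcal D$, define
$$V_x=\sum_{i\le T}(H_i-x),\qquad R_x=\max\big\{\|V_x\|/s,\ \sqrt{T/s}\big\},$$
$$L_x(z)=\exp\big((z-x)\cdot V_x-T\|z-x\|^2/2\big).$$
For $y\in\mathcal D$, the time $T$ is finite under both Gaussian laws. So $L_x(y)$ is the likelihood ratio of the stopped experiment at $y$ with respect to that at $x$. Also $L_x(z)=L_x(y)L_y(z)$.

Realize the centered partial sums as a Brownian motion at integer times. The stopped Brownian inequality in each coordinate, followed by Minkowski's inequality, gives $\mathbb E_x\|V_x\|^{2s}\le(8ms)^s\mathbb E_x[T^s]$. Hence
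$$\mathbb E_x[R_x^{2s}]\le2(8m)^s\,\mathbb E_x[(T/s)^s].\tag{7}$$

By submultiplicativity,
$$|L_x|_{x,1/R_x}\le\exp\big(\|V_x\|/R_x+T/(2R_x^2)\big)\le e^{2s}.$$
Let $Q_x$ be the Taylor polynomial of degree $d$ of $L_x$ at $x$. It follows that
$$|Q_x|_{x,t}\le e^{2s}\max(1,tR_x)^d,\qquad |L_x-Q_x|_{x,t}\le e^{2s}(tR_x)^{d+1}\ \text{ if }tR_x\le1.\tag{8}$$
Define $P_x:=\mathbb E_x[WQ_x]$, which exists by (7), (8) and Cauchy–Schwarz. Then $P_x(x)=g(x)$. The coefficients $D^jP_x(x)=\mathbb E_x[W\,D^jL_x(x)]$ do not depend on $s$.

Fix $x,y\in\mathcal D$ and $r>0$ with $r\ge\|x-y\|$, and let $\mathcal E=\{2rR_x\le1\}$. Changing measure on $\mathcal E$ gives
$$P_y-P_x=\mathbb E_x\big[W(L_x(y)Q_y-Q_x);\mathcal E\big]-\mathbb E_x[WQ_x;\mathcal E^c]+\mathbb E_y[WQ_y;\mathcal E^c].$$
Put $\psi(t)=\min(t^d,t^{d+1})$. This function is nondecreasing and at most $t^s$.

The polynomial $L_x(y)Q_y-Q_x$ is the Taylor polynomial of degree $d$ of $L_x-Q_x$ at $y$. On $\mathcal E$, (8) therefore gives
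$$|L_x(y)Q_y-Q_x|_{y,r}\le|L_x-Q_x|_{x,2r}\le e^{2s}\psi(2rR_x).$$

Next, $\|V_x\|\le\|V_y\|+rT$ implies $R_x\le R_y+rR_y^2$. If $rR_y\le1/4$, then $rR_x\le5/16$. Thus $4rR_y>1$ on $\mathcal E^c$, and on that event (8) gives
$$|Q_x|_{y,r}\le e^{2s}\psi(2rR_x),\qquad|Q_y|_{y,r}\le e^{2s}\psi(4rR_y).$$

Combining these bounds,
$$|P_x-P_y|_{y,r}\le\big(\omega_x(r)+\omega_y(r)\big)r^s,\qquad\omega_x(r):=e^{2s}r^{-s}\,\mathbb E_x\big[|W|\,\psi(4rR_x)\big].$$
Both $\omega_x(r)$ and $|P_x|_{x,1}$ are at most $(4e^2)^s\mathbb E_x[|W|\max(1,R_x)^s]$. By Cauchy–Schwarz and (7), this is at most $J^*(x)$ for a suitable $C=C(m)$.

If $s$ is not an integer, then $d+1>s$, so $\psi(t)/t^s\to0$ as $t\to0$. Dominated convergence gives $\omega_x(r)\to0$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Necessity in Statement 1

Fix $x\in\mathcal D$, and choose $c$ with $\mathbb E_x[e^{cT^\beta}]<\infty$. We have $T^s\le(s/(c\beta))^{s/\beta}e^{cT^\beta}$ and $1/\beta-1=2(\kappa-1)$. So there is a finite $A(x)$ such that the function (5) is at most $(A(x)s^{\kappa-1})^s$ for all integers $s\ge1$. By Lemma 2, $A$ is a Gevrey gauge. Proposition 1 completes the proof.

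#### A.4.2 Sufficiency in Statement 1

Fix an admissible law. Write $A=A(\mu)$, $v=\mathbb E\|H\|^2$ and $\Lambda=256\sigma^2A^2$. Constants below may depend on this law.

*Screening.* Let $\mathcal E_k$ be the event that the level-$k$ screening has $\|\tilde\mu-\mu\|<u_k^{-1/4}$ and $|\tilde v-v|\le1$. Let $\eta_k$ be the probability that one block average of $\|H\|^2$ differs from $v$ by more than $1$. Since $u_k\to\infty$, the weak law of large numbers gives $\eta_k\to0$. By Lemma 3 and Markov's inequality, for all large $k$,
$$\mathbb P(\mathcal E_k^c)\le(3\sigma u_k^{-1/4})^{2s_ku_k}+(4\eta_k)^{2s_ku_k}\le e^{-(k+1)^\kappa}.$$
For large $k$, lower semicontinuity gives $A/2\le\tilde A\le A$ on $\mathcal E_k$. On that event we also have $\sigma^2\le\tilde v+2\le v+3$. Hence, for large $k$,
$$4\Lambda\le a_k\le\lceil2^{12}A^2(v+3)\rceil\quad\text{on }\mathcal E_k.\tag{9}$$
In all cases, $1\le a_k\le2\sqrt{u_k}$.

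*Variance and bias.* With $s=s_k$, the polynomials $u_k^{-s}P_x^s$ satisfy (2) with $J(x)=A(x)^s$. The rule (3) is unchanged when $J$ is multiplied by a constant. So, conditionally on the screening, Lemma 1 with $M=1$ gives
$$\big\|\,|\Pi_k-P_\mu^{k+1}|_{\mu,\sigma/\sqrt{n_k}}\,\big\|_{L^2}\le(\Lambda/a_k)^{k+1}.\tag{10}$$
The polynomial $P_\mu^{k+1}-P_\mu^k$ is homogeneous of degree $k$ about $\mu$. Thus
$$|P_\mu^{k+1}-P_\mu^k|_{\mu,\sigma/\sqrt{n_k}}\le(Au_k)^{k+1}\Big(\frac{\sigma}{a_ku_k}\Big)^k\le Au_k(\Lambda/a_k)^k.$$
By (1), the $L^2$ norm of $\Delta_k$, conditional on both screenings, is at most
$$(\Lambda/a_k)^{k+1}+Au_k(\Lambda/a_k)^k+(\Lambda/a_{k-1})^k.$$
This is always at most $3Au_k\Lambda^{k+1}$. For large $k$, (9) bounds it by $3Au_k4^{-k}$ on $\mathcal E_k\cap\mathcal E_{k-1}$. Since $\kappa>1$, for large $k$ we get
$$\mathbb E[\Delta_k^2]\le9A^2u_k^2\big(16^{-k}+2\Lambda^{2k+2}e^{-k^\kappa}\big)=O(8^{-k}).$$
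Also $\Delta_0\in L^2$ by (10). As $p_k=2^{-k}$, we obtain $\mathbb E[W^2]<\infty$.

The same split applied to (10) gives $\mathbb E|\Pi_k(\mu)-g(\mu)|\to0$. Telescoping as in Theorem 1 yields $\mathbb E[W]=g(\mu)$.

*Cost.* Given $N=k$, the identity $2\kappa-1=1/\beta$ gives
$$T\le Cs_ku_k^2\max(a_k,a_{k-1})^2\le C'k^{1/\beta}\max(a_k,a_{k-1})^2.$$
For large $k$, we thus have $T^\beta\le C_1k$ on $\mathcal E_k\cap\mathcal E_{k-1}$. In all cases, $T^\beta\le C_2k^{1+\beta(\kappa-1)}$. Apart from finitely many finite terms, $\mathbb E[e^{cT^\beta}]$ is therefore bounded by
$$\sum_k2^{-k}\Big(e^{cC_1k}+2\exp\big(cC_2k^{1+\beta(\kappa-1)}-k^\kappa\big)\Big).$$
This converges if $cC_1<\log2$, because $1+\beta(\kappa-1)<\kappa$.

#### A.4.3 Statement 2

Translate so that $0$ is an interior point of $\mathcal D$.

Sufficiency is the classical power-series construction. If $g$ is entire, take $N\sim\mathsf{Geo}(1/2)$, $T=N$, and
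$$W=g(0)+2^ND^Ng(0)[H_1,\dots,H_N]/N!.$$
Since $(\|D^kg(0)\|/k!)^{1/k}\to0$, the series $\sum_k2^k(\|D^kg(0)\|/k!)^2(\mathbb E\|H\|^2)^k$ converges. So $W$ is square-integrable, and its mean is the Taylor series of $g$ at $\mu$.

For necessity, let $\lambda_j$ be uniform on the $2m$ points $\pm2^je_1,\dots,\pm2^je_m$. The law
$$\nu=\tfrac67\delta_0+\sum_{j\ge1}8^{-j}\lambda_j$$
is admissible. Hence $\mathbb P_\nu(T>n)\le Ce^{-cn}$ for some $C\ge1$ and $c>0$.

We first transfer this tail to the admissible law $\nu_j=(1-j^{-2})\nu+j^{-2}\lambda_j$. Its mass $w_j$ on the sphere $\|x\|=2^j$ lies in $[j^{-2},2j^{-2}]$. The density $h=d\nu_j/d\nu$ is at most $8^j$ on this sphere and at most $1$ elsewhere. So
$$\int h^{1+1/j}\,d\nu=\int h^{1/j}\,d\nu_j\le1+14j^{-2}.$$
The event $\{T>n\}$ depends only on the seed and the first $n$ inputs. For $j\ge28/c$, Hölder's inequality gives
$$\mathbb P_{\nu_j}(T>n)\le(1+14j^{-2})^{nj/(j+1)}(Ce^{-cn})^{1/(j+1)}\le Ce^{-cn/(4j)}.\tag{11}$$

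We now move the mean by tilting the mass on the sphere. For $z\in\mathbb C^m$, let
$$\phi_z(x)=1+\frac{m}{w_j4^j}\Big(\sum_iz_ix_i\Big)\mathbf 1\{\|x\|=2^j\}.$$
Then $\int\phi_z\,d\nu_j=1$, $\int x\,\phi_z\,d\nu_j=z$, and $|\phi_z-1|\le mj^22^{-j}\|z\|$. Given $R>0$, choose $j\ge28/c$ so large that $mj^22^{-j}R\le\min\{1,c/(16j)\}$. For $\|z\|<R$, define
$$G_R(z)=\mathbb E_{\nu_j}\Big[W\prod_{i\le T}\phi_z(H_i)\Big].$$
The integrand is a polynomial in $z$ and is dominated by $|W|e^{cT/(16j)}$. This bound is integrable by (11) and Cauchy–Schwarz. So $G_R$ is holomorphic on the ball of radius $R$.

For $z\in\mathcal D$ in this ball, $\phi_z\nu_j$ is an admissible law with mean $z$, and the product is its stopped likelihood ratio. Thus $G_R(z)=g(z)$. The functions $G_R$ agree on a real neighborhood of $0$, so they agree on their common domains. Together they define an entire extension of $g$. ∎

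### A.5 Other technical proofs

#### A.5.1 Proof of Proposition 1

*From pieces to a gauge.* Let $(F_i,G_i)$ be $C^s$ pieces. Choose $1\le B_1\le B_2\le\cdots$ such that $\sum_{j\le d}\sup\|D^jG_i\|/j!\le B_i$ and the Hölder constant of $D^dG_i$ is at most $d!\,B_i$. For $x\in\mathcal D$, let $i(x)$ be the first index with $x\in F_i$, and put
$$\delta(x)=\min\Big\{1,\ \operatorname{dist}\Big(x,\bigcup_{i<i(x)}F_i\Big)\Big\}>0.$$
Let $P_x$ be the Taylor polynomial of degree $d$ of $G_{i(x)}$ at $x$. Then $P_x(x)=g(x)$ and $|P_x|_{x,1}\le B_{i(x)}$. Let $r\ge\|x-y\|$.

If $i(x)=i(y)=i$, Taylor's theorem gives
$$\|D^j(P_x-P_y)(y)\|\le\frac{d!\,B_i}{(d-j)!}\|x-y\|^{s-j}.$$
Hence $|P_x-P_y|_{y,r}\le2^dB_ir^s$.

Otherwise, let $z\in\{x,y\}$ have the larger index. Then $\delta(z)\le\min(1,r)$. Each of $|P_x|_{y,r}$ and $|P_y|_{y,r}$ is at most
$$B_{i(z)}\max(1,2r)^d\le B_{i(z)}(2r/\delta(z))^s.$$
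The two cases show that $J(x)=2B_{i(x)}(2/\delta(x))^s$ is an $s$-gauge.

For Gevrey pieces with constants $1\le C_1\le C_2\le\cdots$ and integer $s$, we may take $B_i=(2C_i^2s^{\kappa-1})^s$. So $A(x)=8C_{i(x)}^2/\delta(x)$ is a Gevrey gauge.

To check lower semicontinuity, let $x_n\to x$ in $\mathcal D$. Eventually $i(x_n)\ge i(x)$, since the earlier pieces are closed and miss $x$. Along terms with $i(x_n)=i(x)$, we have $A(x_n)\to A(x)$. Along the remaining terms, $\delta(x_n)\le\|x_n-x\|$, so $A(x_n)\to\infty$.

*From a gauge to pieces.* Let $K_i=\{x\in\mathcal D:\|x\|\le i,\ J(x)\le i\}$, and let $F_i$ be its closure. For $x,y\in K_i$ and $j\le d$,
$$\|D^jP_x(x)\|\le i\,j!,\qquad\|D^j(P_x-P_y)(y)\|\le2i\,j!\,\|x-y\|^{s-j}.$$
Thus $x\mapsto P_x$ is uniformly continuous on $K_i$, and it extends to $F_i$ with the same bounds. Whitney's theorem gives a $C^s$ function $G_i$ with these Taylor polynomials.

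If $x\in\mathcal D\cap F_i$, take $x_n\in K_i$ tending to $x$. Then $P_{x_n}(x)\to G_i(x)$, while (2) gives
$$|P_{x_n}(x)-g(x)|\le(i+J(x))\|x_n-x\|^s\to0.$$
So $G_i(x)=g(x)$.

For a Gevrey gauge, define $K_i$ with $A$ in place of $J$. The two derivative bounds then hold for every integer $s$, with $(is^{\kappa-1})^s$ in place of $i$. Use the first with $s=j+1$. Since $s^s\le e^ss!$ and $j!\,(s-j)!\le s!$, they imply the hypotheses of Bruna's theorem. The rest of the argument is the same. ∎

#### A.5.2 Proof of Proposition 2

Apply Statement 1 of Theorem 1 conditionally on $X$. Integrating (4) gives $\mathbb E[W^2]<\infty$. Then $\mathbb E[W]=\mathbb E[\mathbb E[W\mid X]]=\mathbb E[g(\mu(X))]$. The law of $T$ does not depend on $X$, and it has finite mean because $p>1/2$. ∎

#### A.5.3 Proof of Proposition 3

There are countably many finite execution paths. Fix one, and let $O$ be the set of inputs at which all operations on this path are defined, ignoring the outcomes of the tests. By induction along the path, $O$ is open and every computed value is analytic on $O$.

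The inputs that actually follow the path form a subset of $O$ defined by finitely many analytic equations and strict inequalities. This subset is the intersection of an open set and a closed set, so it is a countable union of compact sets.

For each such compact set, multiply the output of the path by a Gevrey cutoff of order $\kappa$ that equals $1$ on the set and has compact support in $O$. Such cutoffs exist because $\kappa>1$. The product is Gevrey and agrees with $g$ on the part of $\mathcal D$ in that compact set. Since the program halts on $\mathcal D$, the compact sets from all paths cover $\mathcal D$. ∎

#### A.5.4 Proof of Corollary 1

Let $n$ be the number of replicates. By unbiasedness, the mean square error is $\mathsf{Var}(W)/n\le\varepsilon^2$.

Let $\Theta=\sum_{i\le T}\tau_i$ be the sampling time of one replicate, and choose $c>0$ with $\mathbb E[e^{c\tau_1}]<\infty$. For $\eta>0$,
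$$\mathbb P(\Theta>t)\le\mathbb P(T>\eta t)+e^{-ct}\big(\mathbb E[e^{c\tau_1}]\big)^{\eta t}.$$
For small $\eta$, the last term decays exponentially. So $\Theta$ inherits the moment bound of Theorem 1 or the stretched-exponential tail of Theorem 2. In either case $n\,\mathbb E[\Theta]=O(\varepsilon^{-2})$.

In the first case, $\mathbb E[\max_{i\le n}\Theta_i]\le(n\,\mathbb E[\Theta^q])^{1/q}$. In the second, use
$$\mathbb E\Big[\max_{i\le n}\Theta_i\Big]\le t_0+n\int_{t_0}^\infty\mathbb P(\Theta>t)\,dt$$
with $t_0=C\log^{1/\beta}(n+1)$ and $C$ large. The second term is then bounded, and $1/\beta=2\kappa-1$. ∎
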